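\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}

\begin{document}

\title{A Short Convergence Proof for the Compound Gaussian Least Squares Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compound Gaussian least squares (CG-LS) is an algorithm of Lyons, Raj, and Cheney for linear inverse problems. Their main theorem states that it converges to a stationary point and that the smallest squared gradient norm in $K$ iterations is $\mathcal{O}(1/K)$. This paper gives a short, self-contained proof under the same hypotheses. The only analytic estimate is one Taylor expansion, taken at the first step length where the line search test holds with equality. As in the original proof, convergence means that the gradients tend to zero, so that every limit point is stationary. We also show that the hypotheses do not force a unique limit point in general, but do so for the logarithmic nonlinearity used in practice.
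\end{abstract}

\begin{IEEEkeywords}
Inverse problems, block coordinate descent, backtracking line search, nonconvex optimization
\end{IEEEkeywords}

\section*{Nomenclature}
\noindent
\begin{tabular}{@{}ll}
$\odot$ & Entrywise product of vectors.\\
$f(\bm z)$ & The vector with entries $f(z_i)$.\\
$\|\cdot\|_2$ & Euclidean norm, or spectral norm of a matrix.\\
$\|\bm g\|_*$ & $=\max_{\|\bm w\|=1}\bm g^T\bm w$, the norm dual to $\|\cdot\|$.
\end{tabular}

\section{Introduction}

\IEEEPARstart{T}{omography} and compressive sensing both call for the recovery of coefficients $\bm c\in\mathbb R^n$ from noisy measurements $\bm y=A\bm c+\bm\nu$. A compound Gaussian prior writes $\bm c=\bm z\odot\bm u$, with $\bm u$ Gaussian and $\bm z$ a vector of positive scales. The CG-LS algorithm of Lyons, Raj, and Cheney~\cite{LRC} estimates the two factors in turn, using a line search for $\bm z$ and exact minimization for $\bm u$. Its main guarantee is the convergence result~\cite[Theorem~4]{LRC}, which is our subject. A later generalization of the algorithm has its own theory~\cite{LRC2}.

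The central task is to keep the step sizes away from zero, and there are two standard ways to do so. The first derives a quadratic upper bound on the cost and compares it with the Armijo test~\cite{Armijo}. This is the method of~\cite[Sec.~9.4]{BV}, which~\cite{LRC} follows. Related step size bounds have been obtained for another two-block method~\cite{GCE} and for costs whose curvature is bounded by an affine function of their value~\cite{VSB}.

The second way locates the first point where the cost meets the line defining the Armijo test. The mean value theorem then gives a point satisfying the Wolfe curvature condition, and Lipschitz continuity of the gradient near the sublevel set bounds that step from below~\cite[Lemma~3.1 and Theorem~3.2]{NW}.

We borrow the first meeting point from the second method and apply Taylor's formula there directly. This suits CG-LS, whose cost is nonconvex and blows up at the boundary of its domain. Up to the meeting point, the search ray automatically remains in the initial sublevel set.

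\subsection{Contributions}

\begin{enumerate}
\item We prove both conclusions of~\cite[Theorem~4]{LRC}, with explicit constants and no auxiliary lemma (Theorem~\ref{thm:main}).
\item We show that convergence to a stationary point cannot, in this generality, be understood as convergence of the whole sequence to one point (Proposition~\ref{prop:example}).
\item We prove that stronger conclusion for the nonlinearity used in the experiments of~\cite{LRC} (Proposition~\ref{prop:analytic}).
\end{enumerate}
The first item is the simplified proof. It uses only calculus and does not depend on the other two.

\section{Iterative Algorithm (CG-LS)}

We recall the setting of~\cite{LRC}. Let $\mathcal Z=(z_{\min},\infty)$ with $z_{\min}\ge0$, and let $f:\mathcal Z\to\mathbb R$ be $C^2$ with $|f|\to\infty$ at both ends of $\mathcal Z$. For $\lambda,\mu>0$, the cost on $\mathbb R^n\times\mathcal Z^n$ is
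\begin{equation}
F(\bm u,\bm z)=\|\bm y-A(\bm z\odot\bm u)\|_2^2+\lambda\|\bm u\|_2^2+\mu\|f(\bm z)\|_2^2 .
\end{equation}
Setting $F=+\infty$ elsewhere makes $F$ a continuous map from $\mathbb R^{2n}$ to $[0,\infty]$.

Fix $\alpha,\beta\in(0,1)$; in~\cite{LRC}, $\alpha\le1/2$. A steepest descent step from $(\bm u,\bm z)$ in a norm $\|\cdot\|$ is defined as follows. Put $\bm g=\nabla_{\bm z}F(\bm u,\bm z)$ and $\bm d=\|\bm g\|_*\bm w$, where $\bm w$ minimizes $\bm g^T\bm w$ subject to $\|\bm w\|=1$. Then
\begin{equation}
q:=\|\bm g\|_*^2=\|\bm d\|^2=-\bm g^T\bm d. \label{eq:q}
\end{equation}
The step replaces $\bm z$ by $\bm z+\eta\bm d$, where $\eta$ is the first of the trials $t=1,\beta,\beta^2,\ldots$ to pass the test
\begin{equation}
F(\bm u,\bm z+t\bm d)\le F(\bm u,\bm z)-\alpha tq. \label{eq:test}
\end{equation}
All small $t$ pass, by (\ref{eq:q}) and $\alpha<1$.

CG-LS obtains $\bm z_0$ by projecting each entry of $A^T\bm y$ onto an interval $[a,b]\subset\mathcal Z$, although any $\bm z_0\in\mathcal Z^n$ will do. For every $k\ge0$, $\bm u_k$ is the minimizer of the strictly convex quadratic $F(\cdot,\bm z_k)$, and we write $\bm v_k=(\bm u_k,\bm z_k)$. For $k\ge1$, $\bm z_k$ results from $J\ge1$ steepest descent steps starting at $\bm v_{k-1}$, with step $j$ taken in a norm $\|\cdot\|_{(k,j)}$. Since $\nabla_{\bm u}F(\bm v_k)=\bm0$, we identify $\nabla F(\bm v_k)$ with $\nabla_{\bm z}F(\bm v_k)$. We let the iteration run indefinitely and return to the stopping tolerance below.

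\subsection{Convergence of CG-LS}

Let $F_0=F(\bm v_0)$. No update increases $F$, so all iterates lie in $S=\{F\le F_0\}$. This set is closed, and it is bounded because $\lambda\|\bm u\|_2^2\le F_0$ and $\mu f(z_i)^2\le F_0$ on it. It is therefore a compact subset of $\mathbb R^n\times\mathcal Z^n$, and we may fix $L>0$ with $\|\nabla^2_{\bm z}F\|_2\le L$ on $S$.

\begin{theorem}\label{thm:main}
Suppose that, for some $\gamma>0$ and all $k\ge1$,
\begin{equation}
\|\cdot\|_{(k,1)}\ge\gamma\|\cdot\|_2,\qquad
\|\cdot\|_{*(k,1)}\ge\gamma\|\cdot\|_2. \label{eq:norms}
\end{equation}
Let $\tau=\min\{1,\,2\beta(1-\alpha)\gamma^2/L\}$. Then
\begin{equation}
\sum_{k=0}^\infty\|\nabla F(\bm v_k)\|_2^2\le\frac{F_0}{\alpha\tau\gamma^2}. \label{eq:sum}
\end{equation}
In particular, $\nabla F(\bm v_k)\to\bm0$, the sequence $(\bm v_k)$ has limit points, and all of them are stationary. Moreover, for all $K\ge1$,
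\begin{equation}
\min_{1\le k\le K}\|\nabla F(\bm v_k)\|_{*(k,1)}^2\le\frac{F_0}{\alpha\tau\gamma^4K}. \label{eq:rate}
\end{equation}
\end{theorem}

\begin{proof}
Consider the first step of iteration $k$, taken from $(\bm u,\bm z)=\bm v_{k-1}$, and put
\[
\psi(s)=F(\bm u,\bm z+s\bm d)-F(\bm u,\bm z)+\alpha sq .
\]
Suppose a trial $t$ is rejected, that is, $\psi(t)>0$. Then $\bm d\ne\bm0$, so $q>0$. Since $\psi(0)=0$ and $\psi'(0)=-(1-\alpha)q<0$, the function $\psi$ has a first positive zero $T<t$. On $[0,T]$ we have $\psi\le0$, hence $(\bm u,\bm z+s\bm d)\in S$, and hence $\psi''\le L\|\bm d\|_2^2\le Lq/\gamma^2$. Taylor's formula gives
\[
0=\psi(T)\le-(1-\alpha)qT+\frac{Lq}{2\gamma^2}T^2,
\]
so $t>T\ge2(1-\alpha)\gamma^2/L$. The accepted step is either $1$ or $\beta$ times a rejected trial. Thus $\eta\ge\tau$.

The rest of iteration $k$ does not increase $F$, so (\ref{eq:test}) and (\ref{eq:norms}) yield
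\begin{equation}
F(\bm v_{k-1})-F(\bm v_k)\ge\alpha\eta q\ge\alpha\tau\gamma^2\|\nabla F(\bm v_{k-1})\|_2^2. \label{eq:drop}
\end{equation}
Summing over $k$ and using $F\ge0$ proves (\ref{eq:sum}). The claims about limit points follow because $S$ is compact and $\nabla F$ is continuous on it. Finally, one of the terms $k=1,\ldots,K$ in (\ref{eq:sum}) is at most $F_0/(\alpha\tau\gamma^2K)$, and the first inequality in (\ref{eq:norms}) gives $\|\cdot\|_{*(k,1)}\le\|\cdot\|_2/\gamma$. This proves (\ref{eq:rate}).
\end{proof}

We remark that averaging only over $K/2<k\le K$ improves the rate to $o(1/K)$, since the tails of (\ref{eq:sum}) tend to zero. The proof also covers the stopping tolerance of~\cite[Algorithm~1]{LRC}, which ends the inner loop when $q<\delta$ and declares convergence when this happens at $j=1$. Every earlier iteration completes its first step and lowers $F$ by at least $\alpha\tau\delta$. There are therefore at most $F_0/(\alpha\tau\delta)$ such iterations.

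\subsection{Comparison with Earlier Proofs}

The set $S$, the vanishing of $\nabla_{\bm u}F$, and the telescoping sum all appear in~\cite{LRC} and are standard. The saving lies in the line search. The proof in~\cite{LRC} establishes Lipschitz continuity of the gradient, invokes the resulting quadratic upper bound, derives a decrease constant for every pair $(k,j)$, and sums over the inner steps. The first paragraph of our proof replaces all four stages. Compared with the route in~\cite{NW}, it needs neither the curvature condition nor a neighborhood of $S$.

The argument also settles a point left implicit in~\cite{LRC}. There the quadratic bound is stated for sufficiently small steps, but is then used for all steps up to $\gamma_{(k,j)}^2/L$. Since $L$ is valid only on $S$, one must check that these trial segments stay in $S$. In our proof, the required containment is immediate from the definition of $T$.

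\subsection{Convergence of the Whole Sequence}

What is proved in~\cite{LRC} under the name of convergence to a stationary point is $\nabla F(\bm v_k)\to\bm0$, as in Theorem~\ref{thm:main}. One might read the phrase as also asserting a unique limit point. Under that reading the statement is false.

\begin{prop}\label{prop:example}
Let $\alpha\le3/4$. There is an instance of CG-LS with $n=J=2$, a smooth and strictly increasing $f$, and $\|\cdot\|_{(k,1)}=\|\cdot\|_2$ for all $k$, in which $(\bm v_k)$ has two distinct limit points.
\end{prop}

The example is in Appendix~\ref{app:example}. It uses the fact that (\ref{eq:norms}) leaves the norms with $j\ge2$ unrestricted. For $f=\ln$, the choice made in the experiments of~\cite{LRC}, this freedom does no harm.

\begin{prop}\label{prop:analytic}
Assume (\ref{eq:norms}). Then $(\bm v_k)$ converges to a single stationary point in each of the following cases:
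\begin{enumerate}
\item $f$ is real analytic and $J=1$;
\item $f=\ln$ on $(0,\infty)$ and $J$ is arbitrary.
\end{enumerate}
\end{prop}

The proof, in Appendix~\ref{app:analytic}, uses the {\L}ojasiewicz inequality in the manner of Absil, Mahony, and Andrews~\cite{AMA}, made uniform over the limit set as in~\cite{BST}. The first case is a standard application of their method. The second needs the further observation that, at a stationary point, $\bm u$ determines $\bm z$.

\section{Conclusion and Future Work}

The convergence theorem for CG-LS follows from one Taylor expansion and one telescoping sum. Its hypotheses make every limit point stationary. They do not make the limit point unique in general, although they do for $f=\ln$. We leave open whether the limit point must be unique when $J=1$ and $f$ is only $C^2$.

\section{Appendix}

\subsection{Proposition~\ref{prop:example} Details}\label{app:example}

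\begin{proof}[Proof of Proposition~\ref{prop:example}]
First, any $\bm d$ with $\bm g^T\bm d<0$ is the steepest descent vector for the gradient $\bm g$ in some norm. Indeed, the Davidon--Fletcher--Powell matrix~\cite{NW}
\[
B=I-\frac{\bm g\bm g^T}{\bm g^T\bm g}-\frac{\bm d\bm d^T}{\bm g^T\bm d}
\]
is positive definite: $\bm x^TB\bm x\ge0$, and equality forces $\bm x$ to be parallel to $\bm g$ and orthogonal to $\bm d$, hence zero. The steepest descent vector in the norm $(\bm x^TB^{-1}\bm x)^{1/2}$ is $-B\bm g=\bm d$.

Take $\bm y=\bm0$ and $\mu=1/3$, with $A$ and $\lambda$ arbitrary. Then $\bm u_k=\bm0$ for all $k$. Let $f:(0,\infty)\to\mathbb R$ be a smooth increasing bijection with
\[
f(p+s)=\sqrt{p+s^3},\qquad p\in\{1,2,3\},\quad |s|\le\tfrac13 .
\]
Such an $f$ exists because the three pieces are strictly increasing, have disjoint ranges in increasing order, and have positive slopes at their endpoints.

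Let $\bm p,\bm p'\in\{(2,2),(3,1)\}$, $\bm1=(1,1)$, and $0<s\le1/4$. At $\bm z=\bm p+s\bm1$ we have $F(\bm0,\bm z)=(4+2s^3)/3$ and $\bm g=s^2\bm1$. Put $\bm d=\bm p'-\bm p-s^2\bm1$. Then $\bm g^T\bm d=-2s^4$ and $\bm z+\bm d=\bm p'+(s-s^2)\bm1$, so
\begin{align*}
F(\bm0,\bm z)-F(\bm0,\bm z+\bm d)&=2s^4\left(1-s+\tfrac13s^2\right)\\
&\ge\tfrac34\,(-\bm g^T\bm d).
\end{align*}
Thus $\bm d$ is a steepest descent vector in some norm, and the trial $t=1$ is accepted. If $\bm p'=\bm p$, then $\bm d=-\bm g$ and the Euclidean norm serves.

Choose $[a,b]=[9/4,3]$, so that $\bm z_0=(2,2)+\frac14\bm1$. In each iteration take $\bm p'=\bm p$ on the first step and $\bm p'\ne\bm p$ on the second. The recursion $s\mapsto s-s^2$ keeps $s$ in $(0,1/4]$ and drives it to zero. Hence $\bm z_{2k}\to(2,2)$ and $\bm z_{2k+1}\to(3,1)$.
\end{proof}

\subsection{Proposition~\ref{prop:analytic} Details}\label{app:analytic}

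We use the {\L}ojasiewicz gradient inequality~\cite{Loj,AMA}: if $G$ is real analytic near $\bar{\bm x}$, there are $\theta\in(0,1)$ and $C>0$ such that
\[
|G(\bm x)-G(\bar{\bm x})|^\theta\le C\|\nabla G(\bm x)\|_2
\]
for all $\bm x$ in an open neighborhood of $\bar{\bm x}$.

\begin{proof}[Proof of Proposition~\ref{prop:analytic}]
If some $\bm v_k$ is stationary, the sequence is constant from then on, so assume that none is. Put $F_\infty=\lim F(\bm v_k)$, $e_k=F(\bm v_k)-F_\infty$, and $\Delta_k=e_{k-1}-e_k$. By (\ref{eq:drop}), every $\Delta_k$ and every $e_k$ is positive.

The limit points form a compact set on which $F=F_\infty$. Cover it by finitely many {\L}ojasiewicz neighborhoods centered on it, and take the largest of their values of $\theta$ and of $C$. For all large $k$, the point $\bm v_{k-1}$ lies in this cover and $e_{k-1}\le1$. By (\ref{eq:drop}), there is then a constant $C'$ with
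\[
e_{k-1}^\theta\le C\|\nabla F(\bm v_{k-1})\|_2\le C'\sqrt{\Delta_k}.
\]
It follows that
\[
\sqrt{\Delta_k}\le C'\Delta_k\,e_{k-1}^{-\theta}\le C'\int_{e_k}^{e_{k-1}}s^{-\theta}\,ds,
\]
so $\sum_k\sqrt{\Delta_k}<\infty$. The quadratic $F(\cdot,\bm z_k)$ has minimizer $\bm u_k$ and Hessian at least $2\lambda I$. Therefore
\[
\lambda\|\bm u_k-\bm u_{k-1}\|_2^2\le F(\bm u_{k-1},\bm z_k)-F(\bm v_k)\le\Delta_k,
\]
and $(\bm u_k)$ converges to some $\bar{\bm u}$.

If $J=1$, then $\eta\le1$, (\ref{eq:q}), and (\ref{eq:drop}) give
\[
\|\bm z_k-\bm z_{k-1}\|_2^2\le\eta q/\gamma^2\le\Delta_k/(\alpha\gamma^2).
\]
Hence $(\bm z_k)$ also converges, and the limit of $(\bm v_k)$ is stationary by Theorem~\ref{thm:main}.

If $f=\ln$, let $(\bar{\bm u},\bar{\bm z})$ be any limit point. It is stationary by Theorem~\ref{thm:main}. Replacing $(\bar u_i,\bar z_i)$ by $(e^{-s}\bar u_i,e^{s}\bar z_i)$ leaves $\bar{\bm z}\odot\bar{\bm u}$ unchanged, and differentiating $F$ along this curve at $s=0$ gives
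\[
-2\lambda\bar u_i^2+2\mu\ln\bar z_i=0 .
\]
(This relation can also be read from~\cite[Lemma~1]{LRC}.) Thus $\bar z_i=\exp(\lambda\bar u_i^2/\mu)$ for each $i$. The sequence $(\bm v_k)$ lies in the compact set $S$ and has only one limit point, so it converges.
\end{proof}

\end{document}
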